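\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\splitint}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Michael selections and Castaing representations\\ under information constraints}
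\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process on $[0,T]$ whose values are nonempty closed convex subsets of a separable Banach space is shown to be the image closure of a sequence of continuous adapted processes if and only if it is predictable and almost all of its paths are inner semicontinuous. This is one case of a selection theorem for random fields over a separable compact Hausdorff space, valid for every $\sigma$-algebra generated by continuous fields. We attach a dimension to such a $\sigma$-algebra and prove that convexity can be replaced by Michael's connectedness conditions for $n$-dimensional domains exactly when this dimension is at most $n$. The dimension is $N$ for the predictable $\sigma$-algebra of any $N$-parameter filtration. It is $\min\{d,\lceil 1/H\rceil-1\}$ when only the current state of a $d$-dimensional fractional Brownian motion with Hurst index $H$ is observed. We give applications to the jumps of adapted \cadlag\ selections and to conjugates of convex integral functionals.
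\end{abstract}

\section{Introduction}\label{sec:intro}

Michael's theorems provide continuous selections of an inner semicontinuous (isc) mapping $\Gamma:X\tos Y$ with nonempty closed values on a paracompact space. The first, \cite[Theorem 3.2'']{mic56}, asks for convex values in a Banach space. The second, \cite[Theorem 1.2]{mic56b}, applies when $Y$ is a complete metric space and $\dim X\le n$. It asks only that the values be $(n-1)$-connected, globally and equi-locally. For separable metrizable $X$ and $Y$, both lead to a representation
\[
\Gamma_x=\cl\{y^\nu(x)\mid \nu\in\naturals\}
\]
with continuous functions $y^\nu$. With measurable functions, the same formula is the Castaing representation, which characterizes measurable mappings; see \cite{cv77,rw98}.

Continuous time stochastic optimization needs both properties at once, since a decision must have regular paths and may use only the available information. Perkki\"o and Trevi\~no-Aguilar \cite{pt23} study deterministic representations by \cadlag\ functions as the basis for their theory of integral functionals of \cadlag\ processes \cite{pt18}. In \cite{pt18}, as in \cite{pp18}, adaptedness is obtained afterwards by optional projection, which preserves optional convex constraints \cite{kp17}. This method needs convexity and is tied to a filtration. It also creates jumps. Thus it gives neither continuous adapted selections nor the control of the jump times that is part of the main theorem of \cite{pt23}. Carath\'eodory selections \cite{cel76,ap87} have continuous paths but may anticipate, while the adapted selections of \cite{mr98} are stochastically continuous.

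This article proves both of Michael's theorems for selections that must be measurable with respect to a given \emph{information structure}. By this we mean a $\sigma$-algebra $\G$ on $\Omega\times X$ generated by random fields with continuous paths, where $X$ is a separable compact Hausdorff space. For nonempty closed convex values in a separable Banach space, a representation by $\G$-measurable continuous fields exists if and only if the mapping is $\G$-measurable and pathwise isc. To our knowledge this is new already for the predictable $\sigma$-algebra on $[0,T]$, where it characterizes the representations by continuous adapted processes.

Without convexity, the relevant dimension is no longer that of $X$. We define a number $\dim\G$ through the Lebesgue measure of the ranges of generating fields, and we show that Michael's theorem for $n$-dimensional domains holds under $\G$ if and only if $\dim\G\le n$. The predictable $\sigma$-algebra of a filtration indexed by $[0,T]^N$ has dimension $N$, without any commutation hypothesis. If a decision may depend only on the current state of a fractional Brownian motion in $\reals^d$ with Hurst index $H$, the dimension is
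\[
\min\{d,\lceil 1/H\rceil-1\}.
\]
Thus the roughness of the observed process determines how much connectedness a feedback selection needs. The main theorem also gives a stochastic counterpart of the statement on jump times in \cite{pt23}. Under a density condition on the domain, it gives Rockafellar's conjugate formula \cite{roc71} on the space of bounded continuous adapted processes.

The proof shows that pathwise inner semicontinuity becomes ordinary inner semicontinuity on an increasing sequence of deterministic sets, each closed in the next, one of which contains almost any given path. Michael's theorems then extend a selection from each set to the next. Such sequences are modelled on the nests of potential theory \cite{fug71,mr92}, and Lusin-type reductions are a standard route to Carath\'eodory selections \cite{ap87}. The link between dimension and measure adapts Szpilrajn's theorem \cite{szp37}.

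Section~\ref{sec:notations} contains the definitions and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:necessity} proves the necessity statements. Section~\ref{sec:nest} constructs the deterministic sets just mentioned, and Section~\ref{sec:sufficiency} uses them to prove sufficiency. Section~\ref{sec:examples} treats adapted, \cadlag\ and feedback selections, and Section~\ref{sec:application} treats integral functionals. The appendix states the topological theorems that we use.

\section{Notations and main theorem}\label{sec:notations}

We fix a complete probability space $(\Omega,\F,P)$, a nonempty separable compact Hausdorff space $X$ and a Polish space $Y$. We allow nonmetrizable $X$ because \cadlag\ functions are the continuous functions on such a space; see Section~\ref{sec:examples}. The unit sphere of $\reals^{n+1}$ is denoted by $\sphere^n$.

A subset of $\Omega\times X$ is \emph{evanescent} if its projection on $\Omega$ is a null set, and ``a.s.e.'' means outside an evanescent set. A \emph{continuous field} is a map on $\Omega\times X$, with values in a Polish space, that is measurable in $\omega$ and continuous in $x$.

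\begin{definition}
For a family $\Z$ of real continuous fields, $\G_\Z$ is the $\sigma$-algebra on $\Omega\times X$ generated by $\Z$ and the evanescent sets. A $\sigma$-algebra of this form is an \emph{information structure}.
\end{definition}

We view a countable family $\Z$ as a single continuous field $W$ with values in $\reals^\Z$. Then each set in $\G_\Z$ equals $W^{-1}(B)$ a.s.e.\ for some Borel set $B$, and each $\G_\Z$-measurable map into a Polish space is a.s.e.\ a Borel function of $W$. For general $\Z$, any countably many sets in $\G_\Z$ involve only countably many members of $\Z$.

Let $\G$ be an information structure, and let $S:\Omega\times X\tos Y$ have nonempty closed values. We write $\C(Y)$ for the $\G$-measurable continuous fields with values in $Y$, and $\C(S)$ for those that belong to $S$ a.s.e. We ask when there is a sequence $(y^\nu)$ in $\C(Y)$ such that
\begin{equation}\label{eq:rep}
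S=\cl\{y^\nu\mid\nu\in\naturals\}\quad\text{a.s.e.}
\end{equation}

\begin{definition}
Let $S^{-1}(O):=\{(\omega,x)\mid S(\omega,x)\cap O\ne\emptyset\}$. The mapping $S$ is \emph{$\G$-measurable} if $S^{-1}(O)\in\G$ for all open $O\subset Y$. It is \emph{isc} if, for almost every $\omega$, the $\omega$-section of $S^{-1}(O)$ is open in $X$ for all open $O\subset Y$.
\end{definition}

The next example shows that optional measurability does not suffice for continuous adapted selections, and that such selections cannot come from a pathwise rule.

\begin{example}\label{ex:basic}
Let $X=[0,1]$, let $\xi$ take values in $\{0,1\}$, and put $S_t=[0,1]$ for $t<1$ and $S_1=\{\xi\}$. Every path of $S$ is isc. If $\xi$ is a fair coin and nothing is known before time $1$, then $S$ is optional but has no continuous adapted selection.

Now let $\Omega=\{0,1\}^\naturals$, with $\omega_i$ revealed at time $1-1/i$, and let $\xi$ be the indicator of the sequences that are eventually zero. Then $S$ is predictable, and Theorem~\ref{thm:adapted} gives a continuous adapted selection for each $P$. No process adapted to the uncompleted filtration is a continuous selection for every $\omega$. Otherwise the nowhere continuous function $\xi$ would be a pointwise limit of continuous functions on $\Omega$, contrary to Baire's theorem.
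\end{example}

The following is Michael's substitute for convexity on $n$-dimensional domains. In the terminology of \cite{mic56b}, it says that the family is equi-$LC^{n-1}$ and its members are $C^{n-1}$.

\begin{definition}\label{def:adm}
Let $n\ge0$ be an integer. A family $\mathcal S$ of nonempty closed subsets of $Y$ is \emph{$n$-admissible} if the following hold for $0\le j<n$.
\begin{enumerate}
\item For $A\in\mathcal S$, each continuous map $\sphere^j\to A$ is null-homotopic in $A$.
\item Each neighborhood $O$ of a point $a\in\bigcup\mathcal S$ contains a neighborhood $O'$ of $a$ such that, for all $A\in\mathcal S$, each continuous map $\sphere^j\to A\cap O'$ is null-homotopic in $A\cap O$.
\end{enumerate}
A mapping is \emph{$n$-admissible} if the family of all its values is.
\end{definition}

For $n=0$ there is no condition. For $n=1$ the sets are path connected and equi-locally path connected. Note that, for the mapping $S$, the neighborhood $O'$ may depend on neither $\omega$ nor $x$.

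\begin{definition}\label{def:dim}
A family of real continuous fields is \emph{$n$-null} if, for any $n+1$ distinct members $Z^0,\dots,Z^n$, the set
\[
\{(Z^0(\omega,x),\dots,Z^n(\omega,x))\mid x\in X\}\subset\reals^{n+1}
\]
has Lebesgue measure zero almost surely. The \emph{dimension} $\dim\G$ is the least integer $n\ge0$ such that every countable subfamily of $\G$ lies in $\G_\Z$ for some countable $n$-null family $\Z\subset\C(\reals)$. It is $+\infty$ if there is no such $n$.
\end{definition}

An $n$-null family is also $(n+1)$-null. If $\G$ is generated by an $n$-null family, then $\dim\G\le n$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\G$ be an information structure and let $S:\Omega\times X\tos Y$ have nonempty closed values. Assume one of the following:
\begin{enumerate}
\item[(i)] $Y$ is a separable Banach space and $S$ is convex-valued;
\item[(ii)] $S$ is $n$-admissible and $\dim\G\le n$.
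\end{enumerate}
Then $S$ has the representation \eqref{eq:rep} if and only if it is $\G$-measurable and isc.

The bound in (ii) is necessary. If $\dim\G>n$, there is an $n$-admissible, $\G$-measurable and isc mapping $S$ with compact values in $\reals^{n+1}$ such that $\C(S)=\emptyset$.
\end{theorem}

\section{Necessity of the conditions}\label{sec:necessity}

If \eqref{eq:rep} holds, then $S^{-1}(O)=\bigcup_\nu\{y^\nu\in O\}$ for all open $O$, outside one evanescent set. Hence $S$ is $\G$-measurable and isc.

For the last statement of Theorem~\ref{thm:main}, define $\Sigma_n:\reals^{n+1}\tos\reals^{n+1}$ by
\[
\Sigma_n(a):=\begin{cases}\sphere^n&\text{if }|a|<1,\\ \{a/|a|\}&\text{if }|a|\ge1.\end{cases}
\]
If an open set $O$ meets $\sphere^n$, then $\Sigma_n^{-1}(O)=\{|a|<1\}\cup\{a\neq0\mid a/|a|\in O\}$, so $\Sigma_n$ is isc. It is $n$-admissible because $\sphere^n$ is $(n-1)$-connected and small spherical caps are contractible. For $U\in\C(\reals^{n+1})$, the mapping $\Sigma_n(U)$ is therefore $n$-admissible, $\G$-measurable and isc. It thus suffices to prove the following.

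\begin{proposition}\label{prop:necessity}
If $\C(\Sigma_n(U))\ne\emptyset$ for every $U\in\C(\reals^{n+1})$, then $\dim\G\le n$.
\end{proposition}
\begin{proof}
Fix countably many sets in $\G$. They belong to $\G_{\V_0}$ for a countable family $\V_0\subset\C([-1,1])$. Given a countable $\V_l\subset\C([-1,1])$, consider the countably many $U\in\C(\reals^{n+1})$ whose components are polynomials with rational coefficients in members of $\V_l$. For each of them choose $u\in\C(\Sigma_n(U))$, modified on a null set of $\omega$ so that it takes values in $\sphere^n$ everywhere. Then
\begin{equation}\label{eq:u}
|u|=1\quad\text{and}\quad \big|\max\{|U|,1\}\,u-U\big|\le2\quad\text{a.s.e.}
\end{equation}
Let $\V_{l+1}$ consist of $\V_l$ and the components of these fields $u$. The union $\V:=\bigcup_l\V_l$ defines a continuous field $V$ with values in $[-1,1]^\V$. Take a set $\Omega_0$ of full measure on which all the relations \eqref{eq:u} hold, and let $E$ be the compact set $\cl V(\Omega_0\times X)$.

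We claim that $\dim E\le n$. Let $g:E\to\reals^{n+1}$ be continuous and $\epsilon>0$. The Stone--Weierstrass theorem gives a polynomial map $p$ in finitely many coordinates, with rational coefficients, such that $|g-\epsilon p|\le\epsilon$ on $E$. The field $U=p(V)$ was treated at some stage, and the corresponding $u$ equals $q(V)$ for a map $q$ whose components are coordinates. By \eqref{eq:u} and continuity, $|q|=1$ and $|\max\{|p|,1\}q-p|\le2$ on $E$. Hence $\epsilon\max\{|p|,1\}q$ has no zeros and is within $3\epsilon$ of $g$. The claim follows from Theorem~\ref{thm:dim}(b).

By Theorem~\ref{thm:dim}(c), there is an embedding $e:E\to\reals^{2n+1}$ whose image has zero $(n+1)$-dimensional Hausdorff measure. The projection of $e(E)$ on any $n+1$ coordinates is then Lebesgue null. Let $\Z$ consist of the components of $e(V)$, set to zero outside $\Omega_0$. This is an $n$-null subfamily of $\C(\reals)$. Since $V=e^{-1}(e(V))$ a.s.e., the given sets belong to $\G_\Z$.
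\end{proof}

\section{Inner semicontinuity on a nest}\label{sec:nest}

A Borel set can be relatively open in the range of every path of a field without being open in the union of the ranges. The first lemma shows that the ranges can be grouped into countably many compact sets on which openness is preserved.

\begin{lemma}\label{lem:nest}
Let $W$ be a continuous field with values in a Polish space $Q$. Let $B_1,B_2,\dots$ be Borel subsets of $Q$ such that, almost surely, each set $\{x\mid W(\omega,x)\in B_j\}$ is open. Then there are compact sets $Q_1\subset Q_2\subset\dots\subset Q$ such that
\begin{enumerate}
\item[(a)] $B_j\cap Q_k$ is open in $Q_k$ for all $j$ and $k$;
\item[(b)] for almost every $\omega$, there is $k$ with $W(\omega,X)\subset Q_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discarding a null set, we may assume that the hypothesis holds for every $\omega$. Let $\K$ be the Polish space of compact subsets of $Q$, including the empty set, with the Vietoris topology. Its Borel $\sigma$-algebra is generated by the sets $\{K\mid K\cap O\ne\emptyset\}$ with $O$ open, and the union of the members of a compact subset of $\K$ is compact; see \cite[Sections 4.F and 11.A]{kec95}. Put
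\[
K_0(\omega):=W(\omega,X),\qquad K_j(\omega):=K_0(\omega)\setminus B_j\quad(j\ge1).
\]
These sets are compact, since $K_j(\omega)$ is the image of the closed set $\{x\mid W(\omega,x)\notin B_j\}$.

The set $K_0(\omega)$ meets an open set $O$ if and only if $W(\omega,x)\in O$ for some $x$ in a fixed countable dense subset of $X$. Thus $K_0$ is measurable, and its graph belongs to $\F\otimes\mathcal B(Q)$. The event that $K_j$ meets $O$ is the projection of the intersection of this graph with $\Omega\times(O\setminus B_j)$. It belongs to $\F$ by the measurable projection theorem \cite[Theorem III.23]{cv77}. Hence $\Phi:=(K_0,K_1,\dots)$ is a random element of the Polish space $\prod_{j\ge0}\K$. Let $\lambda$ be its law.

Consider the set
\[
L:=\{(A_0,A_1,\dots)\mid A_j=A_0\setminus B_j\text{ for all }j\ge1\}\subset\prod_{j\ge0}\K.
\]
Its complement is the projection of the Borel set of pairs $((A_j),z)$ such that $z\in A_j\triangle(A_0\setminus B_j)$ for some $j\ge1$. So $L$ is coanalytic, and therefore $\lambda$-measurable \cite[Theorem 21.10]{kec95}. Since $\Phi$ takes its values in $L$, we have $\lambda(L)=1$. By inner regularity there are compact sets $L_1\subset L_2\subset\dots\subset L$ with $\lambda(L_k)\to1$. Define
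\[
Q_k:=\bigcup\{A_0\mid (A_0,A_1,\dots)\in L_k\}.
\]
This set is compact. Because $L_k\subset L$,
\[
Q_k\setminus B_j=\bigcup\{A_j\mid (A_0,A_1,\dots)\in L_k\},
\]
which is compact as well. This proves (a). Finally, (b) holds because $\Phi\in\bigcup_kL_k$ almost surely.
\end{proof}

The second lemma confines almost all paths of an $n$-null family to one deterministic set of dimension at most $n$.

\begin{lemma}\label{lem:dim}
Let $W=(W^i)_{i\in I}$ be a countable $n$-null family. There is a set $M\subset\reals^I$ with $\dim M\le n$ such that $W(\omega,X)\subset M$ almost surely.
\end{lemma}
\begin{proof}
For $a\in\reals^I$, let $M_a$ be the set of $z\in\reals^I$ such that $z_i-a_i$ is rational for at most $n$ indices $i$. Give $a$ the product of standard Gaussian laws. Fix $J\subset I$ with $n+1$ elements and $q\in\mathbb Q^J$. For almost every $\omega$, the range of $(W^i(\omega,\cdot))_{i\in J}$ is Lebesgue null, so it contains the point $(a_i+q_i)_{i\in J}$ only for a null set of $a$. This range has a measurable graph, as in the previous proof, and there are countably many pairs $(J,q)$. By Fubini's theorem there is thus a point $a$ such that $W(\omega,X)\subset M:=M_a$ almost surely.

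Write $M=R_0\cup\dots\cup R_n$, where $R_l$ consists of the points for which $z_i-a_i$ is rational for exactly $l$ indices. The set $R_l$ is the union of the countably many sets
\[
\{z\mid z_i-a_i=q_i\text{ for }i\in J,\ z_i-a_i\notin\mathbb Q\text{ for }i\notin J\},\qquad |J|=l,\ q\in\mathbb Q^J.
\]
Each of them is a product of zero-dimensional spaces, hence zero-dimensional. Each is closed in $R_l$, since within $R_l$ it is defined by the equalities alone. Theorem~\ref{thm:dim}(a) gives $\dim R_l\le0$, and then $\dim M\le n$.
\end{proof}

\section{Sufficiency of the conditions}\label{sec:sufficiency}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sufficiency}
Let $S$ be $\G$-measurable and isc, with nonempty closed values, and assume (i) or (ii) of Theorem~\ref{thm:main}. Then \eqref{eq:rep} holds.
\end{proposition}
\begin{proof}
Let $(O_j)$ be a countable base of $Y$. Choose a countable family $\Z\subset\C(\reals)$ with $S^{-1}(O_j)\in\G_\Z$ for all $j$, and in case (ii) choose it $n$-null. Let $W$ be the corresponding field with values in $Q:=\reals^\Z$. There are Borel sets $B_j$ such that
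\begin{equation}\label{eq:B}
S^{-1}(O_j)=W^{-1}(B_j)\quad\text{a.s.e.}
\end{equation}
Since $S$ is isc, Lemma~\ref{lem:nest} applies and gives compact sets $Q_k$. Let $\Omega_0$ be a set of full measure on which \eqref{eq:B} holds for all $j$ and each range $W(\omega,X)$ lies in some $Q_k$. In case (ii), we also require that these ranges lie in the set $M$ of Lemma~\ref{lem:dim}. Put
\[
E:=W(\Omega_0\times X),\qquad E_k:=E\cap Q_k.
\]
The spaces $E_k$ are separable and metrizable, they cover $E$, and $E_k$ is closed in $E_{k+1}$. In case (ii), $\dim E_k\le n$. We will not need any measurability of $E$.

For $\omega\in\Omega_0$, the complement of $S(\omega,x)$ is the union of those $O_j$ for which $W(\omega,x)\notin B_j$. Hence there is a mapping $F:E\tos Y$ with
\[
S=F(W)\quad\text{on }\Omega_0\times X.
\]
Every value of $F$ is a value of $S$, so $F$ is convex-valued in case (i) and $n$-admissible in case (ii). Moreover, $F^{-1}(O_j)=B_j\cap E$. By Lemma~\ref{lem:nest}(a), the restriction of $F$ to each $E_k$ is isc.

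Let $\mathcal H$ be the set of selections $f:E\to Y$ of $F$ whose restriction to each $E_k$ is continuous. Take $z\in E_k$ and $b\in F(z)$. By Theorem~\ref{thm:michael}, the map $z\mapsto b$ extends from $\{z\}$ to a continuous selection on $E_k$, from there to a continuous selection on $E_{k+1}$, and so on. This gives $f\in\mathcal H$ with $f(z)=b$.

For fixed $j$ and $k$, the set $B_j\cap E_k$ is therefore the union of the relatively open sets $f^{-1}(O_j)\cap E_k$ with $f\in\mathcal H$. By the Lindel\"of property, countably many of them suffice. Collect the corresponding functions, over all $j$ and $k$, in a sequence $(f^\nu)$. For $z\in E$, each $O_j$ that meets $F(z)$ contains some $f^\nu(z)$, so
\[
F(z)=\cl\{f^\nu(z)\mid\nu\in\naturals\}.
\]

Define $y^\nu:=f^\nu(W)$ on $\Omega_0\times X$, and let $y^\nu$ be a fixed point of $Y$ elsewhere. Its paths are continuous, since for $\omega\in\Omega_0$ the range $W(\omega,X)$ lies in a single $E_k$. For open $O\subset Y$, there are open sets $U_k\subset Q$ with
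\[
(f^\nu)^{-1}(O)=E\cap\bigcup_k(Q_k\cap U_k).
\]
Thus $\{y^\nu\in O\}$ is a.s.e.\ the preimage of a Borel set under $W$. Hence $y^\nu\in\C(Y)$, and \eqref{eq:rep} holds.
\end{proof}

The usual consequences of Michael's theorems now hold under every information structure.

\begin{corollary}\label{cor:extension}
Let $A\in\G$ have closed $\omega$-sections.
\begin{enumerate}
\item[(a)] Let $S$ be as in Proposition~\ref{prop:sufficiency}. A $\G$-measurable selection $w$ of $S$ on $A$ that is continuous on each section of $A$ agrees a.s.e.\ on $A$ with a member of $\C(S)$.
\item[(b)] There is $y\in\C([0,1])$ with $A=\{y=0\}$ a.s.e.
\item[(c)] Let $a\le b$ be real $\G$-measurable fields, where $a$ has upper and $b$ has lower semicontinuous paths. Then $a\le y\le b$ a.s.e.\ for some $y\in\C(\reals)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), replace $S$ by $\{w\}$ on $A$. This preserves convexity and $n$-admissibility. The preimage of an open set $O$ becomes $S^{-1}(O)\setminus(A\cap\{w\notin O\})$, so the new mapping is $\G$-measurable and isc. For (b), represent the mapping that equals $\{0\}$ on $A$ and $[0,1]$ elsewhere by fields $y^\nu$ with values in $[0,1]$, and take $y=\sum_{\nu\ge1}2^{-\nu}y^\nu$. For (c), take $S=[a,b]$.
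\end{proof}

For the predictable $\sigma$-algebra on $[0,T]$ and $A=[\tau,T]$, part (b) is the classical fact that a predictable time is the hitting time of a continuous adapted process; see \cite{eme80}.

\section{Examples}\label{sec:examples}

We apply Theorem~\ref{thm:main} to three kinds of selections: continuous adapted fields, adapted \cadlag\ processes, and functions of the current state of a process.

First let $X=[0,T]^N$ with $T>0$ and $N\ge1$. Let $(\F_t)_{t\in X}$ be sub-$\sigma$-algebras of $\F$ that contain the null sets and increase in the coordinatewise order. We assume neither right-continuity nor commutation. The \emph{predictable} $\sigma$-algebra $\mathcal P$ is the information structure generated by all real continuous adapted fields. For $N=1$ this is the usual one. A continuous field is $\mathcal P$-measurable if and only if it is adapted.

\begin{theorem}\label{thm:adapted}
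We have $\dim\mathcal P=N$. Let $S:\Omega\times[0,T]^N\tos Y$ have nonempty closed values, and assume that it is either convex-valued in a separable Banach space or $N$-admissible. There are continuous adapted fields $y^\nu$ with
\[
S=\cl\{y^\nu\mid\nu\in\naturals\}\quad\text{a.s.e.}
\]
if and only if $S$ is predictable and isc.
\end{theorem}
\begin{proof}
A real continuous adapted field $Z$ is the pointwise limit, as $\epsilon\downarrow0$, of
\[
Z^\epsilon_t:=\epsilon^{-N}\int_{[0,\epsilon]^N}Z_{(t-u)^+}\,du,
\]
where the positive part is taken coordinatewise. The fields $Z^\epsilon$ are adapted and have Lipschitz paths, so $\mathcal P$ is generated by the adapted fields with Lipschitz paths. These form an $N$-null family, because a Lipschitz image of $[0,T]^N$ in $\reals^{N+1}$ is Lebesgue null. Thus $\dim\mathcal P\le N$, and Theorem~\ref{thm:main} gives the stated equivalence.

Let $\ell$ be an affine bijection from $[0,T]^N$ onto $[-1,1]^N$. The deterministic mapping $\Sigma_{N-1}(\ell)$ has no continuous selection, since there is no retraction of the unit ball onto $\sphere^{N-1}$. By Theorem~\ref{thm:main}, $\dim\mathcal P>N-1$.
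\end{proof}

Next we consider \cadlag\ processes on $[0,T]$, for a filtration that satisfies the usual conditions. As in \cite{pt18}, we constrain the values by a mapping $S$ on $\Omega\times[0,T]$ and the left limits by a mapping $\tilde S$ on $\Omega\times(0,T]$. Both have nonempty closed values in $Y$.

\begin{assumption}\label{ass:split}
Almost surely, the following hold for all $t$ and all open $O\subset Y$. If $t<T$ and $S_t$ meets $O$, then $S_s$ and $\tilde S_s$ meet $O$ for all $s$ in some interval $(t,t+\delta)$. If $t>0$ and $\tilde S_t$ meets $O$, then $S_s$ and $\tilde S_s$ meet $O$ for all $s$ in some interval $(t-\delta,t)$.
\end{assumption}

The \emph{split interval} $\splitint$ consists of the points $t+$ for $t\in[0,T]$ and $t-$ for $t\in(0,T]$. It is ordered by time, with $t-$ preceding $t+$. In the order topology it is a separable compact Hausdorff space. Its continuous functions correspond to the \cadlag\ functions through $y(t+)=y_t$ and $y(t-)=y_{t-}$. Assumption~\ref{ass:split} says precisely that the mapping on $\Omega\times\splitint$ given by $\hat S(t+):=S_t$ and $\hat S(t-):=\tilde S_t$ is isc.

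\begin{theorem}\label{thm:cadlag}
Assume that the values of $S$ and $\tilde S$ are convex subsets of a separable Banach space, or that together they form a $1$-admissible family. There are adapted \cadlag\ processes $y^\nu$ with
\begin{equation}\label{eq:pair}
S_t=\cl\{y^\nu_t\mid\nu\in\naturals\},\qquad \tilde S_t=\cl\{y^\nu_{t-}\mid\nu\in\naturals\}\quad\text{a.s.e.}
\end{equation}
if and only if $S$ is optional, $\tilde S$ is predictable and Assumption~\ref{ass:split} holds. The $y^\nu$ can then be chosen so that, a.s.e., they jump only on
\[
D:=\{(\omega,t)\mid t>0,\ S_t(\omega)\ne\tilde S_t(\omega)\}.
\]
\end{theorem}

The set $D$ cannot be made smaller, since \eqref{eq:pair} forces some $y^\nu$ to jump wherever $S_t\ne\tilde S_t$.

\begin{proof}
Necessity follows as in Section~\ref{sec:necessity}, since an adapted \cadlag\ process is optional and its left limits are predictable.

For sufficiency, let $(O_j)$ be a countable base of $Y$. Let $R_j$ be the predictable set that agrees with $\tilde S^{-1}(O_j)$ for $t>0$ and with $S^{-1}(O_j)$ at $t=0$. The sets $D_j:=S^{-1}(O_j)\triangle R_j$ are optional and their union is $D$. By Assumption~\ref{ass:split}, almost surely each point of the section $D_j(\omega)$ is isolated in it from at least one side, so the section is countable. An optional set with countable sections is a.s.e.\ a countable union of graphs of stopping times \cite[Theorem IV.117]{dm78}.

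Let $\G$ be the information structure on $\Omega\times\splitint$ generated by the adapted processes with Lipschitz paths and by the processes $1_{\{t\ge\tau\}}$, where $\tau$ runs over the stopping times, possibly infinite, whose graph lies in $D$. This family is $1$-null. Indeed, the joint range of two members is a Lipschitz curve or lies in two lines.

By the proof of Theorem~\ref{thm:adapted}, the set $\hat R_j:=\{(\omega,t\pm)\mid(\omega,t)\in R_j\}$ belongs to $\G$. Moreover,
\[
\hat S^{-1}(O_j)\triangle\hat R_j=\{(\omega,t+)\mid(\omega,t)\in D_j\}.
\]
The right side is a.s.e.\ a countable union of sets $\{(\omega,\tau(\omega)+)\mid\tau(\omega)\le T\}$ with $\tau$ as above. Such a set belongs to $\G$, since it is the subset of $\Omega\times\splitint$ on which the generator $1_{\{t\ge\tau\}}$ equals one and the generator $(t-\tau)^+$ vanishes. Hence $\hat S$ is $\G$-measurable, and Theorem~\ref{thm:main} represents it by $\G$-measurable continuous fields $y^\nu$.

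Each $y^\nu$ is a.s.e.\ a Borel function of countably many generators. The generators are adapted, and outside $D$ they take equal values at $t-$ and $t+$. So the same is true, a.s.e., of $y^\nu$.
\end{proof}

\begin{remark}
Assumption~\ref{ass:split} differs from the condition in \cite[Assumption 1]{pt23}, which we quote from the preprint of April 2022. That condition requires $\liminf_{s\uparrow t}(\Gamma_s\cap O)\neq\emptyset$ whenever a bounded open set $O$ meets $\Gamma_s$ for all $s<t$ close to $t$. It is stated there to be necessary for a \cadlag\ representation, but in the plane it is not. Let $\Gamma_1=\{0\}$, and for $t<1$ let $\Gamma_t$ be the segment from $0$ to $(1,\sin\frac1{1-t})$. This mapping is isc, so it has a continuous representation. The condition fails at $t=1$ for $O=(\frac12,2)\times(-2,2)$. Our proofs do not use the results of \cite{pt23}.
\end{remark}

Finally we turn to feedback selections. Let $Z$ be a \cadlag\ process on $[0,T]$ with values in $\reals^d$, and let $\G_Z$ be the information structure on $\Omega\times\splitint$ generated by its coordinates. Call a subset of $\reals^d$ \emph{polar} if it almost surely misses the closed range $Z(\omega,\splitint)$. Call a Borel function $f:\reals^d\to Y$ \emph{continuous along $Z$} if, almost surely, $f(Z_t)$ is \cadlag\ with left limits $f(Z_{t-})$. For continuous $Z$, this means that $f(Z)$ has continuous paths. Up to evanescent sets, these processes $f(Z)$ are exactly the $\G_Z$-measurable continuous fields.

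\begin{theorem}\label{thm:feedback}
Let the $d$ coordinates of $Z$ be independent copies of either a fractional Brownian motion with Hurst index $H\in(0,1)$ or a symmetric stable L\'evy process with index $1/H\in(0,2)$. Then
\[
\dim\G_Z=n_0:=\min\{d,\lceil1/H\rceil-1\}.
\]
More precisely:
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $\Gamma:\reals^d\tos Y$ is isc and $n$-admissible, there are functions $f^\nu$, continuous along $Z$, such that $\Gamma(z)=\cl\{f^\nu(z)\mid\nu\in\naturals\}$ outside a polar set.
\item[(b)] If $0\le n<n_0$, no function that is continuous along $Z$ is a selection, outside a polar set, of the isc $n$-admissible mapping $\Gamma(z):=\Sigma_n(z_1,\dots,z_{n+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the coordinates of $Z$ form an $n_0$-null family. This is vacuous if $n_0=d$. Otherwise, any $m:=n_0+1$ coordinates form a process of the same kind in $\reals^m$, with $mH\ge1$. Such a process hits a given point other than the origin with probability zero. For stable processes this is contained in \cite{kes69}. For fractional Brownian motion it is classical when $mH>1$, and the critical case $mH=1$ is due to Talagrand \cite{tal98}; see also \cite{dmx17}. By Fubini's theorem the range is almost surely Lebesgue null, and the left limits add only countably many points. Thus $\dim\G_Z\le n_0$, and Theorem~\ref{thm:main} applied to $S=\Gamma(Z)$ gives (a). By the same theorem, (b) implies $\dim\G_Z\ge n_0$.

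To prove (b), put $m:=n+1$, so that $m\le d$ and $mH<1$. Write $z=(z',z'')\in\reals^m\times\reals^{d-m}$, and similarly $Z=(Z',Z'')$. There are constants $c,C>0$ such that, for $T/2\le s<t\le T$,
\begin{equation}\label{eq:densities}
\begin{aligned}
&\text{the density of $Z'_t$ is at least $c$ on $\{|z'|\le2\}$},\\
&\text{the density of $(Z'_s,Z'_t)$ is at most $C(t-s)^{-mH}$.}
\end{aligned}
\end{equation}
The first bound follows by scaling, since the densities are continuous and positive. In the stable case, the second follows by scaling and independence of increments. In the Gaussian case, a coordinate of $Z_s$ and the same coordinate of $Z_t-Z_s$ have correlation
\[
\frac{t^{2H}-s^{2H}-(t-s)^{2H}}{2s^H(t-s)^H}.
\]
This is continuous, lies in $(-1,1)$ and tends to zero uniformly as $t-s\to0$. It is therefore bounded away from $\pm1$, which gives the second bound.

Suppose that $f$ is continuous along $Z$ and is a selection of $\Gamma$ outside a polar set. Changing $f$ on the polar Borel set $\{f\notin\Gamma\}$, we may assume that it is a selection everywhere. Apply Lemma~\ref{lem:nest} to $W=Z$ and the preimages under $f$ of a countable base. This gives compact sets $Q_k$ on which $f$ is continuous, with
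\begin{equation}\label{eq:nestZ}
P\big(Z(\omega,\splitint)\subset Q_k\big)\to1.
\end{equation}

Fix $k$. The restrictions of $f$ to the closed sets $Q_k$ and $\{|z'|\ge1\}$ are continuous, so its restriction to their union has a continuous extension $g:\reals^d\to\reals^m$. The closed set $\{g=0\}$ misses $Q_k$, because $|f|=1$. For each $z''$, the map $g(\cdot,z'')$ is the identity on $\sphere^{m-1}$, so by Brouwer's theorem it has a zero $v(z'')$ in the unit ball. The measurable selection theorem allows us to take $v$ Borel.

We now use the second moment method. For $0<\epsilon\le1$, put
\[
J_\epsilon:=\epsilon^{-m}\int_{T/2}^T1_{\{|Z'_t-v(Z''_t)|<\epsilon\}}\,dt.
\]
Condition on $Z''$, which is independent of $Z'$, and let $\kappa$ be the volume of the unit ball of $\reals^m$. By \eqref{eq:densities},
\[
E J_\epsilon\ge \frac{c\kappa T}2,\qquad
E J_\epsilon^2\le C\kappa^2\int_{T/2}^T\int_{T/2}^T|t-s|^{-mH}\,ds\,dt<\infty.
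\]
The Cauchy--Schwarz inequality gives $P(J_\epsilon>0)\ge\gamma$, where $\gamma>0$ depends on neither $\epsilon$ nor $k$. These events decrease as $\epsilon\downarrow0$. On their intersection, the compact set $Z(\omega,\splitint)$ is at distance zero from $\{g=0\}$, so it meets this set and is not contained in $Q_k$. The probability in \eqref{eq:nestZ} is thus at most $1-\gamma$ for every $k$, a contradiction.
\end{proof}

\begin{remark}
For Brownian motion $n_0=1$ in every dimension $d$, whereas $n_0=d$ for fractional Brownian motion with $H<1/d$. Any amount of memory removes this difference. Let $Z$ be continuous and $\delta>0$. The information structure on $\Omega\times[0,T]$ generated by the processes $Z^i_{(t-u)^+}$, $0\le u\le\delta$, is also generated by the processes $\int_a^bZ^i_{(t-u)^+}\,du$, $0\le a<b\le\delta$. These have Lipschitz paths, so the dimension is at most one.
\end{remark}

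\section{An application to integral functionals}\label{sec:application}

Conjugates of convex integral functionals on continuous functions were computed in \cite{roc71}; see also \cite{per18}. Stochastic versions are given in \cite{pp18} for continuous processes that need not be adapted and for their optional projections, and in \cite{pt18} for adapted \cadlag\ processes. Theorem~\ref{thm:main} gives the formula under an arbitrary information structure $\G$. Once the representation is available, the proof follows the partition of unity method of \cite{bv88}.

Let $\mu$ be a finite nonnegative measure on $\G$ that vanishes on evanescent sets. Let $h:\Omega\times X\times\reals^d\to\reals\cup\{+\infty\}$ be a proper convex normal integrand, meaning that its epigraphs are nonempty, closed and convex and form a $\G$-measurable mapping. Then $S:=\cl\dom h$ is $\G$-measurable, and the conjugate $h^*$ and the support function $\sigma_S$ are normal integrands; see \cite[Chapter 14]{rw98}. Put
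\[
I_h(y):=\int h(y)\,d\mu,
\]
with the value $+\infty$ if the positive part is not integrable. Let $\C_b(S)$ denote the bounded members of $\C(S)$.

\begin{assumption}\label{ass:dom}
The mapping $S$ is isc, and $I_h(\bar y)<+\infty$ for some $\bar y\in\C_b(S)$. Each member of $\C(S)$ is a.s.e.\ the pointwise limit of a sequence in $\C(S)\cap\dom I_h$.
\end{assumption}

The last requirement is the analogue of the density condition in \cite[Assumption 2]{pt23}. It holds automatically when $h$ is the indicator function $\delta_S$.

\begin{theorem}\label{thm:conjugate}
Let Assumption~\ref{ass:dom} hold. Let $\theta$ be an $\reals^d$-valued measure on $\G$ that vanishes on evanescent sets, with Lebesgue decomposition $\theta=\theta^a+\theta^s$ relative to $\mu$. Then
\[
\sup_{y\in\C_b(S)}\Big\{\int y\cdot d\theta-I_h(y)\Big\}
=\int h^*\Big(\frac{d\theta^a}{d\mu}\Big)\,d\mu+\int\sigma_S\Big(\frac{d\theta^s}{d|\theta^s|}\Big)\,d|\theta^s|.
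\]
In particular,
\[
\inf_{y\in\C_b(S)}I_h(y)=\int\inf_{b\in\reals^d}h(b)\,d\mu.
\]
\end{theorem}
\begin{proof}
Let $\mu':=\mu+|\theta^s|$ and $v:=d\theta/d\mu'$. Choose $G\in\G$ with $\mu(G^c)=|\theta^s|(G)=0$. Define $g(b):=h(b)-v\cdot b$ on $G$ and $g(b):=\delta_S(b)-v\cdot b$ on $G^c$. The claim is equivalent to
\begin{equation}\label{eq:interchange}
\inf_{y\in\C_b(S)}\int g(y)\,d\mu'=\int\inf_bg(b)\,d\mu',
\end{equation}
in which only the inequality $\le$ needs proof.

By Theorem~\ref{thm:main} and Assumption~\ref{ass:dom}, there is a sequence in $\C(S)\cap\dom I_h$ whose values are a.s.e.\ dense in $S$. Replace each member $y$ by the fields
\[
\bar y+\frac{r}{\max\{r,|y-\bar y|\}}\,(y-\bar y),\qquad r=1,2,\dots
\]
They are bounded, they lie in $\C(S)\cap\dom I_h$ by convexity, and at each point they equal $y$ for large $r$. We obtain a sequence $(y^\nu)$ in $\C_b(S)$ that is a.s.e.\ dense in $S$ and for which each $g(y^\nu)^+$ is $\mu'$-integrable.

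The restriction of a proper convex function to the relative interior of its domain is continuous and has the same infimum as the function \cite[Corollary 7.3.1 and Theorem 10.1]{roc70}. For $g$, this set is the relative interior of $S$. Hence $\inf_\nu g(y^\nu)=\inf_bg(b)$ a.s.e.

Fix $k$ and $\epsilon>0$, and let $\Delta$ be the unit simplex of $\reals^k$. Let $e$ be the $\G$-measurable map into the vertices of $\Delta$ that marks the first index $\nu\le k$ minimizing $g(y^\nu)$. Write $e=\phi(W)$ a.s.e., with $W$ a countable family of generators and $\phi$ a Borel map into $\Delta$. By the theorems of Lusin and Tietze, there is a continuous map $\psi$ into $\Delta$ such that $\lambda:=\psi(W)$ satisfies $\mu'(\lambda\ne e)<\epsilon$. The field $y:=\sum_{\nu\le k}\lambda_\nu y^\nu$ belongs to $\C_b(S)$. Put
\[
g_k:=\max\Big\{-k,\min_{\nu\le k}g(y^\nu)\Big\},\qquad\beta:=\max_{\nu\le k}g(y^\nu)^+.
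\]
Then $g(y)\le g_k$ on $\{\lambda=e\}$, and $g(y)\le\beta$ everywhere by convexity. Therefore
\[
\int g(y)\,d\mu'\le\int g_k\,d\mu'+\int_{\{\lambda\ne e\}}(\beta+k)\,d\mu'.
\]
Letting $\epsilon\downarrow0$ shows that the left side of \eqref{eq:interchange} is at most $\int g_k\,d\mu'$. Monotone convergence as $k\to\infty$ finishes the proof.
\end{proof}

For $\G=\mathcal P$ on $[0,T]$, Theorem~\ref{thm:conjugate} gives the conjugate on the space of bounded continuous adapted processes, paired with predictable random measures of integrable variation.

\section{Appendix}\label{sec:appendix}

The first theorem is due to Michael. Case (i) is \cite[Theorem 3.2'' and Proposition 1.4]{mic56}, and case (ii) is contained in \cite[Theorem 1.2]{mic56b}.

\begin{theorem}\label{thm:michael}
Let $E$ be a separable metrizable space, let $A\subset E$ be closed, and let $F:E\tos Y$ be isc with nonempty closed values. Assume that either (i) $Y$ is a Banach space and $F$ is convex-valued, or (ii) $Y$ is completely metrizable, $F$ is $n$-admissible and $\dim E\le n$. Then every continuous selection of $F$ on $A$ extends to a continuous selection on $E$.
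\end{theorem}

For separable metrizable spaces, the covering and inductive dimensions agree and do not increase on passing to subspaces. The following facts are in \cite{hw41}, part (a) in Chapters II and III, part (b) in Chapter VI and part (c) in Chapter VII. Part (c) is due to Szpilrajn \cite{szp37}.

\begin{theorem}\label{thm:dim}
Let $E$ be a separable metrizable space.
\begin{enumerate}
\item[(a)] If $E$ is a countable union of closed sets of dimension at most $0$, then $\dim E\le0$. If $E$ is a union of $n+1$ sets of dimension at most $0$, then $\dim E\le n$.
\item[(b)] If $E$ is compact and every continuous map $E\to\reals^{n+1}$ is a uniform limit of continuous maps without zeros, then $\dim E\le n$.
\item[(c)] If $\dim E\le n$, then $E$ is homeomorphic to a subset of $\reals^{2n+1}$ of zero $(n+1)$-dimensional Hausdorff measure.
\end{enumerate}
\end{theorem}

\end{document}
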